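# Ordering Problems while Learning an Admissible Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

$A^*$ can turn a non-admissible heuristic $H$ into an admissible one by collecting statistics from the problems it solves. The statistics come from its own, possibly non-optimal, solutions, so what it learns from a batch of problems depends on their order. We determine the best order, in the worst case, for the constant, linear and quadratic learning techniques of Bramanti-Gregor and Davis. We assume a finite graph with unit arcs, a single heuristic, and independently drawn problems. Each problem has a hidden reference solution of length at most $d+1$, for instance an optimal one, and a search fails if it returns a longer solution. Final segments of the test problems' reference solutions must occur as training problems at a relative rate of at least $\rho$.

One pass in order of increasing $H$ is worst-case optimal among all schedules, even those that solve problems repeatedly. For large $d$ it needs about $d/(\rho\varepsilon)$ problems to bring the failure rate below $\varepsilon$. Random order needs about $d^2/(4\rho\varepsilon)$, and its worst-case error distribution is given exactly by the longest increasing subsequence of a random permutation. For $d\ge2$, putting hard problems first can leave every test problem solved non-optimally, however large the batch. The lower bounds assume that $\rho\le 1/d$ and that ties favor the goal.

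## 1 Introduction

Every heuristic $H$ has an admissible companion $h_M$, obtained by inverting the function that gives the largest value of $H$ within each distance [Davis *et al.*, 1989]. Bramanti-Gregor and Davis [1991] let $A^*$ learn this function while it solves problems. They prove convergence, without a rate, for randomly generated problems. They also propose *early learning*, in which a batch of problems is solved and the learned heuristic is then held fixed.

In what order should the batch be solved? With correct labels the order would be irrelevant, since the learner only takes maxima. Here, however, a problem may teach nothing unless it is solved optimally, and whether it is depends on what was learned before. Bramanti-Gregor and Davis remark that, in the 8-puzzle, hard problems at the beginning speed up quadratic learning and easy ones slow it down. We know of no analysis of the question.

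We compute the exact worst-case distribution of the error left at the end of the batch, under the assumptions of Section 2. Sorting by increasing $H$ requires no search and is optimal in the worst case. Random order is governed by Ulam's problem on increasing subsequences. When reference solutions have length up to $d+1$, it needs asymptotically $d/4$ times as many problems. The hard-first order has no guarantee at all. These answers are the same for the three learning techniques.

Later work on making heuristics nearly admissible includes [Agostinelli *et al.*, 2021] and [Sahay, 2026]. Bootstrap learning [Jabbari Arfaee *et al.*, 2010] begins with easy problems because hard ones cannot yet be solved in the time allowed. In our setting every problem is solved. The generalization bounds of [Sakaue and Oki, 2022] and [Futuhi and Sturtevant, 2026] apply to much richer classes of heuristics. They control non-optimality through quantities measured with optimal solutions of the sample, and order plays no part in them. Rajaraman *et al.* [2026] prove gains from choosing training problems adaptively when a verifier recognizes correct answers. Our learner cannot recognize an optimal answer.

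We borrow three ideas. That learning advances from short distances to long ones is the basis of the convergence proof in [Bramanti-Gregor and Davis, 1991]. The particle system behind Theorem 3.1 is that of [Hammersley, 1972] and [Aldous and Diaconis, 1995]. The counting in Theorem 3.2 uses the statistically equivalent blocks of [Tukey, 1947], and its bound has the same form as that of [Campi and Garatti, 2008] for sampled convex programs.

## 2 Notation and Preliminaries

The main symbols are listed below.

| Symbol | Meaning |
|---|---|
| $G$, $N$ | Finite directed graph with unit arc lengths, and its number of nodes. |
| $k(n,n')$ | Distance from $n$ to $n'$. |
| $H(n,n')$ | Non-negative estimate of $k(n,n')$, with $H(n,n)=0$. |
| $g$, $f$ | Cost so far in $A^*$, and $g$ plus the heuristic value. |
| $\sigma$ | A path $(n_\ell,\dots,n_0)$, of length $\lvert\sigma\rvert=\ell$. Its *problem* has start $n_\ell$ and goal $n_0$. |
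| $H(\sigma)$ | $H(n_\ell,n_0)$. |
| tail of $\sigma$ | A path $(n_y,\dots,n_0)$ with $1\le y<\ell$. |
| $D$, $d$ | Bound $D\ge2$ on path lengths, and $d=D-1$. |
| $T$ | Number of problems in the batch. |
| $LIS(n)$ | Length of the longest increasing subsequence of a uniformly random permutation of $n$ items; $LIS(0)=0$. |

We first recall the method of [Bramanti-Gregor and Davis, 1991]. For a goal $t$ let

(2.1) $\quad MAXH(x)=\max\{H(n,n'):k(n,n')\le x\}$,

(2.2) $\quad h_M(n)=\min\{x\ge 0:H(n,t)\le MAXH(x)\}$.

The learner keeps a non-decreasing approximation $\varphi$ to $MAXH$, initially zero. A node placed on Open receives the value

(2.3) $\quad \Gamma h_M(n)=\min\{x\ge0:H(n,t)\le\varphi(x)\}$, or $H(n,t)$ if there is no such $x$.

To *record* $(n,n')$ at $x$ is to raise $\varphi(y)$ to at least $H(n,n')$ for every $y\ge x$. In a search from $s$ to $t$:

- *constant learning* records $(s,t)$ at $g(t)$ when $t$ is selected;
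- *linear learning* records $(s,n)$ at $g(n)$ whenever a node $n$ is selected;
- *quadratic learning* records $(n',n)$ at $g(n)-g(n')$ for every search tree ancestor $n'$ of each selected node $n$.

No pair is recorded below its true distance, so $\varphi\le MAXH$. As usual, $A^*$ reopens a closed node when it finds a shorter path to it.

Problems are generated as follows. Let $\mu$ and $\nu$ be distributions on paths of length at most $D$. The *batch* consists of $T$ independent draws from $\mu$. The solver sees only their problems, not the paths or their lengths. After the batch is solved, $\varphi$ is held fixed. The *error*, $err$, is the $\nu$-probability of a path $\sigma$ on whose problem $A^*(\Gamma h_M)$ returns a solution longer than $\sigma$. When $\nu$ draws optimal paths, this is the rate of non-optimal solutions.

We assume that for some $0<\rho\le1$ and every path $\sigma$,

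(2.4) $\quad \mu(\sigma)\ \ge\ \rho\cdot\nu\{\gamma:\sigma\text{ is a tail of }\gamma\}$.

Conditions of this kind are familiar in reinforcement learning [Kakade and Langford, 2002]. Here are two examples, each with $\mu=\nu$.

*Uniform problems.* Let $G$ be strongly connected with diameter $D$, and draw problems uniformly from $G\times G$. Take their paths from one fixed tree of optimal paths for each goal. A tail of a chosen path is itself chosen, and it is a tail of at most $N$ chosen paths. Hence $\rho=1/N$ works.

*Scrambles.* Generate a random path of length $D$ by any rule, such as a random walk backward from a goal. Keep its last $x$ arcs, with $x$ independent and uniform in $\{1,\dots,D\}$. If the full path ends in $\sigma$ with probability $p$, then $\mu(\sigma)=p/D$, while $\sigma$ is a tail with probability at most $p$. Hence $\rho=1/D$ works in every graph.

## 3 Order and its Effect on Learning

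The results of this section hold for each of the three techniques and for any way of breaking ties. Throughout, $0<\varepsilon\le1$ and $B$ is binomial with parameters $T$ and $\rho\varepsilon$. Proofs are in the appendix.

Call $\sigma$ *safe* if $H(\sigma)\le\varphi(|\sigma|)$, and *clear* if all its tails are safe. On the problem of a clear path, $A^*$ does at least as well as that path, and the path becomes safe (Lemma A.1). On the problem of any other path, the search may be diverted and the lesson lost.

### 3.1 Random order

**Theorem 3.1.** Assume (2.4). If the batch is solved in the order drawn, then

(3.1) $\quad \Pr(err\ge\varepsilon)\ \le\ \Pr\big(LIS(B)<d\big)$.

Consequently $E[err]\le c_d/(\rho(T+1))$, where $c_d=\sum_{n\ge0}\Pr(LIS(n)<d)$.

The first constants are $c_1=1$, $c_2=e$ and $c_3\approx5.09$. For uniform problems the expected error is at most $c_dN/(T+1)$, which supplies a rate for the convergence theorem of Bramanti-Gregor and Davis.

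To see where increasing subsequences come from, place a particle at $Z_x$, defined as $\rho$ times the probability that a test path has an unsafe tail of length at most $x$. The gap between $Z_{x-1}$ and $Z_x$ represents paths of length $x$ that are unsafe but clear, and so ready to be learned. A problem that falls in this gap pulls particle $x$ down at least to the place where it fell. This is the rule of Hammersley's process, in which a particle can advance only into room made by its predecessor.

### 3.2 Sorting by the heuristic

This picture suggests solving short problems first, but their lengths are unknown. The value $H(s,t)$ serves instead, no matter how inaccurate it is.

**Theorem 3.2.** Assume (2.4). If the batch is solved once, in order of non-decreasing $H(s,t)$, then

(3.2) $\quad \Pr(err\ge\varepsilon)\ \le\ \Pr(B<d)$.

Consequently $E[err]\le d/(\rho(T+1))$.

Informally, a tail that might obstruct $\sigma$ is of one of two kinds. If its $H$-value is below $H(\sigma)$, then problems with that value have already had their turn. If it is not below $H(\sigma)$, the lesson of $\sigma$ is redundant. Since $\varphi$ is non-decreasing, whatever makes that tail safe also makes $\sigma$ safe.

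In (3.2) any $d$ successes suffice. In (3.1) some $d$ of them must also arrive in the right order.

## 4 Worst Cases

We now show that both bounds are exact. In this section $A^*$ resolves ties in favor of the goal, as is customary [Nilsson, 1980], and otherwise arbitrarily. Any of the three techniques may be used.

### 4.1 Ladders

The undirected graph $G_J$ consists of $J$ ladders. Ladder $j$ has two rails, $a^j_D,\dots,a^j_1,t^j$ and $b^j_D,\dots,b^j_1,t^j$, which meet at $t^j$. A rung joins $a^j_x$ to $b^j_x$ for each $x$, and an edge joins $t^j$ to $t^{j+1}$ for $j<J$. The graph is connected and planar, with degrees at most four. Set

(4.1) $\quad H(a^j_x,t^j)=H(t^j,a^j_x)=x+1+\dfrac{j}{J+1}$,

and let $H$ be zero on all other pairs.

Write $(j,x)$ for the path from $a^j_x$ down its rail to $t^j$. It is the only optimal solution of its problem. Given $0<\rho\le1/d$, let $\nu$ be uniform on the paths $(j,D)$. Let $\mu$ give probability $\rho/J$ to each $(j,x)$ with $x\le d$, and spread the remainder evenly over the paths $(j,D)$. Then (2.4) holds.

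A *schedule* is any rule for solving problems of the batch, with omissions and repetitions allowed. It may be adaptive, and it may know $G$ and the hidden paths.

**Theorem 4.1.** Fix $T$, $\varepsilon$, $d\ge1$ and $0<\rho\le1/d$, and let $J\to\infty$.

(a) If the batch is solved in the order drawn, $\Pr(err\ge\varepsilon)\to\Pr(LIS(B)<d)$.

(b) Under every schedule, $\Pr(err\ge\varepsilon)\ge\Pr(B<d)-o(1)$, uniformly in the schedule.

(c) Let $d\ge2$. If the batch is solved once in order of non-increasing distance, or of non-increasing $H$, then $err=1$ for every $J$ and every batch.

### 4.2 The price of not sorting

We use the theorem of [Vershik and Kerov, 1977] and [Logan and Shepp, 1977] that $LIS(n)/\sqrt n\to2$ in probability.

**Corollary 4.2.** Fix $0<\delta<1$ and let $\rho\le1/d$. Consider the least $T$ that guarantees $\Pr(err\ge\varepsilon)\le\delta$ for all $G,H,\mu,\nu$ as in Section 2. As $d\to\infty$, it is $(1+o(1))\,d/(\rho\varepsilon)$ for the sorted order and $(1+o(1))\,d^2/(4\rho\varepsilon)$ for random order. No schedule needs a smaller batch than the sorted order.

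| Order | Supremum of $\Pr(err\ge\varepsilon)$ | Batch needed, large $d$ |
|---|---|---|
| increasing $H$ | $\Pr(B<d)$ | $d/(\rho\varepsilon)$ |
| best schedule | $\Pr(B<d)$ | $d/(\rho\varepsilon)$ |
| random | $\Pr(LIS(B)<d)$ | $d^2/(4\rho\varepsilon)$ |
| hard problems first, $d\ge2$ | $1$ | none suffices |

Table 4.1. Worst-case performance for $\rho\le 1/d$. The entries are the same for constant, linear and quadratic learning.

For scrambles, about $D^2/\varepsilon$ sorted problems therefore suffice in any graph. In random order the corresponding bound is $D^3/(4\varepsilon)$.

### 4.3 Uniform problems

The same behavior occurs for uniform problems if we allow directed graphs of large degree.

**Theorem 4.3.** Fix $D\ge2$, $\tau>0$ and $0<\varepsilon<1$, and let $Q$ be Poisson with mean $\tau\varepsilon$. There are strongly connected graphs of diameter $D$ with $N\to\infty$, and heuristics on them, for which the following holds with uniform problems and $T=\lfloor\tau N\rfloor$. The probability that $err\ge\varepsilon$ tends to $\Pr(LIS(Q)<d)$ in random order and to $\Pr(Q<d)$ in sorted order. No schedule does better than the sorted order in the limit. With hard problems first and $d\ge2$, the probability tends to $1$.

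### 4.4 Being told the distances

Suppose that, instead of searching, the learner is given the true distance of each batch problem and records the problem there.

**Theorem 4.4.** For $0<\rho\le1/d$, the supremum of this learner's expected error, over all instances satisfying (2.4), is at least

$$\frac{d}{\rho(T+1)}\Big(1-(1-\rho/d)^{T+1}\Big).$$

As $T\to\infty$ this matches Theorem 3.2. Once the batch is sorted, relying on $A^*$ for the distances costs asymptotically nothing in the worst case.

## 5 Conclusion

When $A^*$ supplies its own training data, the order of the problems matters. For unit arcs, a single heuristic and distributions satisfying (2.4), we have found the worst-case effect exactly. The best order is obtained by sorting on the heuristic being corrected. Random order loses a factor asymptotic to $d/4$, where the constant comes from Ulam's problem.

We report no experiments, and our results do not conflict with the fast learning that Bramanti-Gregor and Davis observed in the 8-puzzle. There one long search supplied useful statistics for many short distances. The ladders show that this cannot be relied upon. We leave open the best order for a composite of several heuristics, where there is no single value on which to sort.

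## Appendix. Proofs of the Theorems

The first lemma adapts the usual admissibility argument for $A^*$.

**Lemma A.1.** Let $\sigma=(n_\ell,\dots,n_0)$ lead from $s$ to $t\ne s$, and run $A^*$ on $(s,t)$.

(i) At every selection after that of $s$, Open contains some $n_y$ with $y<\ell$ and $g(n_y)\le\ell-y$.

(ii) If $\sigma$ is clear when the search begins, then $A^*$ halts with $g(t)\le\ell$. If learning is on, $\sigma$ is safe afterwards.

*Proof:* (i) Take the least $y$ such that $n_y$ has been generated with $g(n_y)\le\ell-y$. The index $\ell-1$ qualifies. If $n_y$ were not on Open, it would have been expanded with its present $g$-value. Then $y>0$, and $y-1$ would qualify.

(ii) Since $\varphi$ only grows, the node in (i) received a heuristic value at most $y$, so it has $f\le\ell$. Hence $t$ is selected with $g(t)\le\ell$. Each technique then records $(s,t)$ at $g(t)$. Δ

Part (ii) is trivial when $s=t$. It follows that $err$ is at most the $\nu$-probability of a path that is not clear.

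**Proof of Theorem 3.1.** At any time between searches, set

$$Z_x=\rho\cdot\nu\{\gamma:\gamma\text{ has an unsafe tail of length}\le x\},\qquad 0\le x\le d.$$

Then $0=Z_0\le\dots\le Z_d$, and no $Z_x$ ever increases. At the end, $\rho\cdot err\le Z_d$.

Call a path *critical* if it is clear but unsafe, and let $w(\sigma)$ denote the right side of (2.4). A path that is not clear has exactly one critical tail, namely its shortest unsafe tail. Therefore $Z_x-Z_{x-1}$ is the sum of $w(\sigma)$ over the critical paths of length $x$.

We generate the batch one path at a time. Before each draw, lay the critical paths of lengths $1,\dots,d$ along $(0,1]$ from the left, giving $\sigma$ a left-open interval of length $w(\sigma)$. Put shorter paths first, and order paths of equal length by non-increasing $H$. Those of length $x$ then fill $(Z_{x-1},Z_x]$. Since $w\le\mu$, the rest of $(0,1]$ can be divided so that every path $\sigma$ owns total length $\mu(\sigma)$.

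Draw a fresh uniform number $U_i$ and let its owner be the $i$-th path $\sigma_i$. Given the past, $\sigma_i$ has law $\mu$, so the batch has the correct distribution. We claim that

(A.1) $\quad$ if $Z_{x-1}<U_i\le Z_x$ before step $i$, then $Z_x<U_i$ after it.

In this event $\sigma_i$ is critical and has length $x$. By Lemma A.1, afterwards $\varphi(x)\ge H(\sigma_i)$. Let $\gamma$ be a path still counted in $Z_x$. Before the step it had a critical tail $\sigma$ of length at most $x$. If $|\sigma|=x$ and $H(\sigma)\le H(\sigma_i)$, all tails of $\gamma$ of length at most $x$ would now be safe. Hence $\sigma$ was laid to the left of $\sigma_i$. The new $Z_x$ is thus at most the left endpoint of the interval containing $U_i$, which proves (A.1).

Now suppose that $i_1<\dots<i_d$ and $U_{i_1}<\dots<U_{i_d}\le\rho\varepsilon$. We show by induction that $Z_x<U_{i_x}$ after step $i_x$. Before that step $Z_{x-1}<U_{i_x}$, by the induction hypothesis or, for $x=1$, because $Z_0=0$. Either $Z_x<U_{i_x}$ already, or (A.1) applies. Taking $x=d$ gives $err<\varepsilon$.

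The number of $U_i$ that are at most $\rho\varepsilon$ has the law of $B$, and their relative order is uniformly random. This proves (3.1).

For the expectation, integrate (3.1) over $\varepsilon$, substitute $z=\rho\varepsilon$, and use

(A.2) $\quad\displaystyle\int_0^1\binom Tn z^n(1-z)^{T-n}\,dz=\frac1{T+1}$.

The series $c_d$ converges because $\Pr(LIS(n)<d)\le(1-1/d!)^{\lfloor n/d\rfloor}$. Δ

The next lemma is a form of Tukey's. Place $T$ independent uniform points in $(0,1]$. A *sweep* passes at unit speed through finitely many disjoint intervals. It may leave an interval on meeting a point, and its route depends only on what it has met so far. We extend it, if necessary, until it has covered $(0,1]$.

**Lemma A.2.** The number of points met by time $z\le1$ is binomial with parameters $T$ and $z$.

*Proof:* Suppose the $i$-th point has just been met at time $y$, with $y=0$ if $i=0$. Assume that, given the history, the other points are independent and uniform on the unswept set, as is true for $i=0$. The route up to the next meeting is determined by the history. So no point is met in the next $u$ units with probability $(1-u/(1-y))^{T-i}$. Given the place of the next meeting, the remaining points are again independent and uniform on what is left. The joint law of the meeting times is therefore the same as for the sweep from left to right. Δ

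**Proof of Theorem 3.2.** Define numbers $\theta(0)\le\dots\le\theta(d)$ from the batch, starting with $\theta(0)=0$. Call a path of length $x$ *eligible* if each of its tails $\sigma'$ has $H(\sigma')\le\theta(|\sigma'|)$. Let $\theta(x)$ be the maximum of $\theta(x-1)$ and the $H$-values of the eligible batch paths of length $x$. We claim that, in the sorted order,

(A.3) $\quad\varphi(x)\ge\theta(x)$ as soon as all batch problems with $H\le\theta(x)$ have been solved.

This is trivial for $x=0$. If $\theta(x)=\theta(x-1)$, it follows from the case $x-1$. Otherwise $\theta(x)=H(\sigma)$ for an eligible batch path $\sigma$ of length $x$, and $H(\sigma)>\theta(y)$ for all $y<x$. When the turn of $\sigma$ comes, induction gives $\varphi(y)\ge\theta(y)$ for all $y<x$. So $\sigma$ is clear, and Lemma A.1 yields (A.3).

Let $E_x$ be the set of eligible paths of length $x$ with $H>\theta(x)$. By (A.3), a test path that is not clear at the end has a tail $\sigma'$ with $H(\sigma')>\theta(|\sigma'|)$. Its shortest such tail lies in some $E_x$. By (2.4),

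(A.4) $\quad\rho\cdot err\le\mu(E_1)+\dots+\mu(E_d)$.

Give each path $\sigma$ an interval of length $\mu(\sigma)$, and generate the batch by $T$ uniform points. Sweep in $d$ phases. Phase $x$ goes through the eligible paths of length $x$ in order of non-increasing $H$. It stops on meeting a point or on exhausting these paths. Its outcome determines $\theta(x)$, and hence the route of the next phase.

Phase $x$ covers all of $E_x$. If $err\ge\varepsilon$, then by (A.4) the phases together last at least $\rho\varepsilon$. They meet at most $d$ points, and a $d$-th meeting would end them. Thus fewer than $d$ points are met before time $\rho\varepsilon$. A meeting at exactly that time has probability zero, so Lemma A.2 gives (3.2). The bound on the expectation follows from (A.2). Δ

We turn to the ladders. By (4.1), the safe paths $(j,x)$ with a given $x$ are those with $j\le q_x$, for some $q_x\in\{0,\dots,J\}$. Initially $q_1=\dots=q_D=0$. Put $q_0=J$.

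**Lemma A.3.** At all times $q_0\ge q_1\ge\dots\ge q_D$. If $j\le q_{x-1}$, the problem of $(j,x)$ is solved optimally, and the only effect of learning on these numbers is $q_x\leftarrow\max(q_x,j)$. Otherwise it is solved non-optimally and none of them changes.

*Proof:* The stated rule preserves the inequalities, so we may assume them. Then $(j,x)$ is clear exactly when $j\le q_{x-1}$. We drop the superscript $j$.

The function $\varphi$ jumps only at integers, and $\varphi(y)\le MAXH(y)<y+2$. By (2.3) and (4.1),

(A.5) $\quad\Gamma h_M(a_y)\ge y$, and $\Gamma h_M(a_y)\ge y+1$ if $(j,y)$ is unsafe.

Apply Lemma A.1(i) to the detour $a_x,b_x,\dots,b_1,t$, whose nodes after the first have heuristic value zero. Open always contains either a node with $f\le x$ or the goal with $f\le x+1$. Since the goal wins ties,

(A.6) $\quad$ every selected node other than the start and the goal has $f<x+1$.

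The search cannot leave the ladder, so no pair with $H>0$ is recorded until $t$ is selected. We have $g(a_y)\ge|x-y|$. By (A.5) and (A.6), a node $a_y\ne a_x$ is selected only if $y<x$ and $(j,y)$ is safe. Recording $(a_y,t)$ then changes nothing. Only the record of $(a_x,t)$ can matter.

If $(j,x)$ is clear, then $g(t)=x$ by Lemma A.1. The record makes $(i,x)$ safe for all $i\le j$. Its value is below $x+2$, so it makes no longer path $(i,y)$ safe.

If $(j,x)$ is not clear, some node of the only optimal path is never selected. The solution is then non-optimal, and $g(t)\ge x+1$. A value below $x+2$ recorded there makes no path $(i,y)$ safe. Δ

In particular, $err=1-q_d/J$.

**Proof of Theorem 4.1.** (a) For each $j>q_d$ there is exactly one $x\le d$ with $q_x<j\le q_{x-1}$. By Lemma A.3, the vector $(q_1,\dots,q_d)$ changes precisely when such a pair $(j,x)$ is drawn, and each has probability $\rho/J$. The vector therefore has the same law as in the following process. At each step, with probability $\rho$, call a uniform number $j\in\{1,\dots,J\}$. If $q_x<j\le q_{x-1}$ for some $x\le d$, set $q_x=j$.

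By induction, a positive $q_x$ is the last term of a non-increasing subsequence of $x$ calls. If $err<\varepsilon$, the calls above $(1-\varepsilon)J$ thus contain a non-increasing subsequence of length $d$. Their number $B_J$ is binomial with parameters $T$ and $\rho\lceil\varepsilon J\rceil/J$. With ties resolved at random, their relative order is uniform. The probability that any two calls coincide is at most $T^2\rho^2/J$. Hence

(A.7) $\quad\Pr(err<\varepsilon)\le\Pr(LIS(B_J)\ge d)+T^2\rho^2/J$.

Let $J\to\infty$ and combine this with Theorem 3.1.

(b) Put $r_0=J$. Let $r_x$ be the largest $j\le r_{x-1}$ such that $(j,x)$ is in the batch, or zero if there is none. By Lemma A.3, solving any batch problem preserves the inequalities $q_x\le r_x$. Under any schedule, therefore, $err<\varepsilon$ implies $r_d>(1-\varepsilon)J$.

Generate the batch by uniform points as before. In phase $x$, sweep the intervals of $(r_{x-1},x),(r_{x-1}-1,x),\dots,(1,x)$, stopping if a point is met. If $r_d>0$, each of the $d$ phases meets a point, and their total duration is at most $\rho(J-r_d+d)/J$. By Lemma A.2,

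(A.8) $\quad\Pr(err<\varepsilon)\le\Pr(B'_J\ge d)$,

where $B'_J$ is binomial with parameters $T$ and $\min(1,\rho\varepsilon+\rho d/J)$. Let $J\to\infty$.

(c) In both orders, all paths of length two are solved before any of length one, and so while $q_1=0$. Thus $q_2$ stays zero, and so does $q_d$. Δ

**Proof of Corollary 4.2.** By Theorems 3.1, 3.2 and 4.1, the worst-case probabilities are those in Table 4.1. They are non-increasing in $T$. When $\lambda=T\rho\varepsilon\to\infty$, we have $B/\lambda\to1$ and $LIS(B)/\sqrt\lambda\to2$ in probability. Fix $0<\eta<1$. Then $\Pr(B<d)$ tends to $0$ if $\lambda\sim(1+\eta)d$, and to $1$ if $\lambda\sim(1-\eta)d$. The same holds for $\Pr(LIS(B)<d)$ with $\lambda\sim(1\pm\eta)d^2/4$. Δ

**Proof of Theorem 4.3.** We merge the ladders. The nodes are the *rail nodes* $a_1,\dots,a_d,b_1,\dots,b_D$ and the *terminals* $t^1,\dots,t^J$, so $N=J+2D-1$. The arcs are:

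- $a_x\to a_{x-1}$ and $b_x\to b_{x-1}$ along the rails;
- $a_x\to b_x$ and $b_x\to a_x$ for $x\le d$;
- arcs from $a_1$ and $b_1$ to every terminal;
- arcs from every terminal to $a_d$ and $b_D$.

Define $H(a_x,t^j)=x+1+j/(J+1)$, and let $H$ be zero elsewhere.

A rail node of index $x$ reaches any terminal in $x$ steps. It reaches a rail node of index $y$ in at most $x-y+1$ steps if $y\le x$, and in at most $x+D-y+1$ steps if $y>x$. A terminal reaches every node within $D$ steps, and needs exactly $D$ for another terminal. So the diameter is $D$.

Only a pair (rail node $a_y$, terminal) can change $\varphi$. In a search for $t^j$, every terminal other than the start has the same $g$- and $f$-values as $t^j$, and $t^j$ wins the tie. There are five kinds of problem with distinct start and goal.

1. For $(a_x,t^j)$, the proof of Lemma A.3 applies unchanged.
2. For $(t^i,t^j)$, it applies with $t^i$ in place of $a_D$. Nothing is learned, and the solution is optimal exactly when $j\le q_d$.
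3. For $(b_x,t^j)$, Lemma A.1(i) on the $b$-rail keeps a node with $f\le x$ on Open. Every $a_y$ has $f\ge x+1$ by (A.5). None is selected, and nothing is learned.
4. From a terminal to a rail node, all heuristic values are zero. The goal is within distance $D$ and the other terminals are at distance $D$. None of them is selected, and nothing is learned.
5. Problems between rail nodes have total probability below $4D^2/N^2$. With probability tending to one the batch contains none.

Outside an event of vanishing probability, $(q_1,\dots,q_d)$ therefore evolves as on the ladders with $J/N^2$ in place of $\rho$. By case 2, $err\ge(J-1)(J-q_d)/N^2$. So $err<\varepsilon$ implies $1-q_d/J<\varepsilon'$, where $\varepsilon'=\varepsilon N^2/(J(J-1))\to\varepsilon$.

Apply (A.7) and (A.8) with these parameters. Both binomial variables converge in law to $Q$, and the last term of (A.7) tends to zero. Theorems 3.1 and 3.2, with $\rho=1/N$, give the matching upper bounds. With hard problems first, $q_d=0$ as in Theorem 4.1(c). Δ

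**Proof of Theorem 4.4.** Use $G_J$, $\mu$ and $\nu$ from Section 4.1, with $J$ a multiple of $d$. In ladder $j$ keep the value (4.1) only for the one $x\le d$ with $x\equiv j\pmod d$, and set the other values to zero.

For this $x$, the path $(j,x)$ remains unsafe unless the batch contains some $(i,x)$ with $i\ge j$ and $i\equiv j\pmod d$. If it remains unsafe, then $a^j_x$ has $f\ge D+1$ in the search from $a^j_D$. The detour is unchanged, so (A.6) applies to that search and the solution is non-optimal. Hence

$$E[err]\ \ge\ \frac dJ\sum_{r=1}^{J/d}\Big(1-\frac{r\rho}{J}\Big)^T .$$

As $J\to\infty$ the right side tends to $d\int_0^{1/d}(1-\rho u)^T\,du$, which is the stated quantity. Δ

## References

[Agostinelli *et al.*, 2021] Agostinelli F., McAleer S., Shmakov A., Fox R., Valtorta M., Srivastava B., and Baldi P., Obtaining approximately admissible heuristic functions through deep reinforcement learning and A\* search, *ICAPS Workshop on Bridging the Gap between AI Planning and Reinforcement Learning*, 2021.

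[Aldous and Diaconis, 1995] Aldous D. and Diaconis P., Hammersley's interacting particle process and longest increasing subsequences, *Probability Theory and Related Fields* 103, 199-213, 1995.

[Bramanti-Gregor and Davis, 1991] Bramanti-Gregor A. and Davis H.W., Learning admissible heuristics while solving problems, *Proceedings of the 12th International Joint Conference on Artificial Intelligence*, 1991.

[Campi and Garatti, 2008] Campi M.C. and Garatti S., The exact feasibility of randomized solutions of uncertain convex programs, *SIAM Journal on Optimization* 19, 1211-1230, 2008.

[Davis *et al.*, 1989] Davis H.W., Bramanti-Gregor A., and Chen X., Towards finding optimal solutions with non-admissible heuristics: a new technique, *Proceedings of the 11th International Joint Conference on Artificial Intelligence*, 303-308, 1989.

[Futuhi and Sturtevant, 2026] Futuhi E. and Sturtevant N.R., Learning admissible heuristics for A\*: theory and practice, *International Conference on Learning Representations*, 2026. arXiv:2509.22626.

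[Hammersley, 1972] Hammersley J.M., A few seedlings of research, *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 345-394, 1972.

[Jabbari Arfaee *et al.*, 2010] Jabbari Arfaee S., Zilles S., and Holte R.C., Bootstrap learning of heuristic functions, *Symposium on Combinatorial Search*, 2010.

[Kakade and Langford, 2002] Kakade S. and Langford J., Approximately optimal approximate reinforcement learning, *International Conference on Machine Learning*, 2002.

[Logan and Shepp, 1977] Logan B.F. and Shepp L.A., A variational problem for random Young tableaux, *Advances in Mathematics* 26, 206-222, 1977.

[Nilsson, 1980] Nilsson N.J., *Principles of Artificial Intelligence*, Tioga, 1980.

[Rajaraman *et al.*, 2026] Rajaraman N., Huang A., Dudik M., Schapire R., Foster D.J., and Krishnamurthy A., Learning to reason with curriculum I: provable benefits of autocurriculum, arXiv:2603.18325, 2026.

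[Sahay, 2026] Sahay S., Learning empirically admissible neural heuristics for combinatorial search, arXiv:2606.04860, 2026.

[Sakaue and Oki, 2022] Sakaue S. and Oki T., Sample complexity of learning heuristic functions for greedy-best-first and A\* search, *Advances in Neural Information Processing Systems*, 2022. arXiv:2205.09963.

[Tukey, 1947] Tukey J.W., Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case, *Annals of Mathematical Statistics* 18, 529-539, 1947.

[Vershik and Kerov, 1977] Vershik A.M. and Kerov S.V., Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux, *Soviet Mathematics Doklady* 18, 527-531, 1977.
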